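\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SGD-Based Distillation from Bayes Class Probabilities:\\ One Proof for Four Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge Distillation (KD) trains a student model on the class probabilities predicted by a teacher. Morad, Shlezinger and Eldar analyzed Stochastic Gradient Descent (SGD) when these predictions are $(i)$ the Bayes Class Probabilities (BCPs), or $(ii)$ unbiased perturbations of them. Their main result consists of four convergence bounds, proved by four recursions and an information-theoretic interpolation argument. We prove all four at once, with the same constants and step sizes. After a rescaling, strong quasi-convexity and the Polyak--\L{}ojasiewicz condition become the same inequality for two different potentials, so one recursion suffices. The interpolation argument is replaced by differentiating the statement that probabilities sum to one. We also determine when the smoothness assumption passes from one-hot labels to the teacher's labels.
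\end{abstract}

\section{Introduction}

In KD \citep{hinton}, soft predictions of a teacher take the place of one-hot labels. From a statistical viewpoint, the ideal prediction is the conditional law of the label given the input, that is, the vector of BCPs \citep{menon}. \citet{mse} quantified the effect of such a teacher on SGD. With exact BCPs, the student's error decays geometrically to zero. With noisy BCPs, it decays to a level controlled by the noise. Each statement comes in two forms: a bound on the parameters under strong quasi-convexity, and a bound on the risk under the Polyak--\L{}ojasiewicz (PL) condition.

Their proof identifies the optimal student through a Kullback--Leibler decomposition, derives interpolation from Gibbs' inequality, and applies Fermat's rule to each sample. It then runs one recursion for each of the four bounds. The recursions come in two kinds, following the customary separation in the SGD literature between distance arguments and PL arguments.

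\paragraph{Contributions}
We give a single short proof of Theorems 1--4 of \citet{mse}, based on two observations. Let $f$ be the risk and $\Delta=f-\min f$ the excess risk.
$(i)$ The inequality
\begin{equation}\label{eq:drift}
\ip{\nabla V}{\nabla f}\ \ge\ \mu V+\Delta
\end{equation}
is exactly strong quasi-convexity when $V$ is half the squared distance to the minimizer, and exactly the PL condition when $V=\Delta/\mu$. The first term on the right produces the contraction. The second absorbs the part of the second-order error that grows with $\Delta$.
$(ii)$ If the student's output $\phi$ equals its target, the cross-entropy gradient is $-\sum_k\nabla\phi_k=-\nabla 1=0$. Such a student is stationary, hence optimal by~\eqref{eq:drift}.

The first observation merges the two kinds of recursion. The second removes the Kullback--Leibler divergence, Gibbs' inequality and the notion of interpolation. The complete proof is Appendix~\ref{app:main}, and it relies on none of the propositions in this paper.

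\section{Related Works}

\paragraph{Optimization Theory of KD}
\citet{menon} showed that BCP targets lower the variance of the empirical risk. \citet{safaryan} interpreted distillation as partial variance reduction for SGD, and \citet{xie} compared the asymptotic covariances of distilled and supervised SGD in generalized linear models. The bounds considered here, and the formulas for the gradient noise, are due to \citet{mse}. Our contribution is their derivation.

\paragraph{SGD under Expected Smoothness}
The shortest earlier argument that we know for the noisy parameter bound is that of \citet[Theorem 3.1]{gower19}, which builds on \citet{needell}. Our recursion reduces to theirs in that case. Their theorem is stated for half the step-size range needed with exact BCPs, and it does not treat PL risks. These have separate analyses \citep{karimi,khaled,gower21,handbook}. A proof assembled from these works thus uses two convergence arguments and must still show that exact BCPs give zero noise. We use one argument and invoke none of these theorems.

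\paragraph{Potentials and the Score Identity}
Analyzing stochastic iterations through a general smooth Lyapunov function is classical \citep{polyak}; see \citet{dieuleveut} for a modern account. Closest to~\eqref{eq:drift} are the admissible potentials of \citet{kale}, which in the basic case satisfy $\ip{\nabla V}{\nabla f}\ge\Delta$. Their examples include the squared distance and, for PL functions, the objective itself. We retain the additional term $\mu V$, which gives precisely the rates in question. Observation $(ii)$ is the classical fact that the score has mean zero. \citet[Appendix A.1]{ward} use it in the same way to obtain vanishing gradients in variational inference.

\section{Analysis of SGD with Unbiased Soft Labels}

We first fix the setting and then state the four bounds, numbered as in \citet{mse}. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}

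\paragraph{Learning Framework}
Let $x$ be a random input with one-hot label $y\in\R^K$, and let $p=p(x)=\E[y\mid x]$ be the vector of BCPs, with entries at least $p_{\min}>0$. The student $\phi_\theta(x)$ is a probability vector whose entries are positive and differentiable in $\theta\in\R^d$. The cross-entropy loss and the risk are
\[
\ell(\phi,q)=-\sum_{k=1}^K q_k\log\phi_k,
\qquad
f(\theta)=\E\,\ell(\phi_\theta(x),y).
\]
Fix a minimizer $\theta^*$ of $f$, and put $f^*=f(\theta^*)$ and $\Delta=f-f^*$.

\paragraph{SGD-Based KD}
An \emph{unbiased label} is a random vector $q\in\R^K$ with $\E[q\mid x]=p(x)$. This covers the four label models analyzed by \citet{mse}:
\begin{itemize}[itemsep=0pt]
\item one-hot labels, $q=y$;
\item exact BCPs, $q=p$;
\item additive noise, $q=p+\epsilon$, with $\epsilon$ independent of $x$, of mean zero and covariance $\nu I$;
\item Dirichlet noise, $q\mid x\sim\mathrm{Dir}(\kappa p)$ with $\kappa>0$.
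\end{itemize}
The stochastic gradient is
\begin{equation}\label{eq:g}
g_q(\theta)=\sum_{k=1}^K q_k\,s_k(\theta),
\qquad
s_k(\theta)=-\frac{\nabla\phi_{\theta,k}(x)}{\phi_{\theta,k}(x)}.
\end{equation}
Starting from any $\theta^0$, SGD with step size $\alpha>0$ sets $\theta^{t+1}=\theta^t-\alpha g_q(\theta^t)$.

We keep two conventions used throughout the original proofs. Each step draws a fresh independent copy of $(x,q)$. Losses and gradients are integrable, and gradients commute with expectations. Since $\ell$ is linear in $q$, conditioning on $x$ gives
\begin{equation}\label{eq:unbiased}
\E\,\ell(\phi_\theta(x),q)=f(\theta),
\qquad
\E\,g_q(\theta)=\nabla f(\theta).
\end{equation}
In particular, the BCP risk $\hat f$ and the noisy risk $\tilde f$ of \citet{mse} both equal $f$.

\paragraph{Assumptions \& Definitions}
The constants $\mu,\cL,L$ are positive, and each inequality is required for all $\theta$.
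\begin{enumerate}[label=\emph{AS\arabic*},ref=AS\arabic*,leftmargin=3em]
\item\label{as1} (Strong quasi-convexity)
$f^*\ge f(\theta)+\ip{\nabla f(\theta)}{\theta^*-\theta}+\frac\mu2\norm{\theta-\theta^*}^2$.
\item\label{as2} (PL condition)
$\norm{\nabla f(\theta)}^2\ge2\mu\Delta(\theta)$.
\item\label{as3} (Expected smoothness) The gradient $\nabla f$ is $L$-Lipschitz, and
\[
\E\norm{g_q(\theta)-g_q(\theta^*)}^2\le2\cL\Delta(\theta).
\]
\item\label{as4} (Expressiveness) Some $\theta^\circ$ satisfies $\phi_{\theta^\circ}(x)=p(x)$ almost surely.
\end{enumerate}
Unless another label is named, \ref{as3} refers to the label used for training. This is how the original proofs apply it, although it is displayed there in one-hot notation. Section~\ref{sec:guide} treats the one-hot reading as well.

\begin{definition}[Gradient noise]
For an unbiased label $q$, let $\sigma_q=\inf_{\theta\in\arg\min f}\E\norm{g_q(\theta)}^2$.
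\end{definition}

\subsection{Supervision with Perfect BCPs}

For $q=p$, the bounds contain only a geometrically decaying term.

\begin{theorem}\label{t1}
Let $q=p$ and assume \ref{as1}, \ref{as3} and \ref{as4}. If $\alpha\le1/\cL$, then
\[
\E\norm{\theta^t-\theta^*}^2\le(1-\alpha\mu)^t\norm{\theta^0-\theta^*}^2.
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $q=p$ and assume \ref{as2}, \ref{as3} and \ref{as4}. If $\alpha\le\mu/(L\cL)$, then
\[
\E\,\Delta(\theta^t)\le(1-\alpha\mu)^t\Delta(\theta^0).
\]
\end{theorem}

The two step-size limits have a common origin. Each equals $1/(M\cL)$, where $M$ is the smoothness constant of the potential in~\eqref{eq:drift}: $M=1$ for half the squared distance, and $M=L/\mu$ for $\Delta/\mu$.

\subsection{Supervision with Noisy BCPs}

For a general unbiased label, a neighborhood term appears. Assumption \ref{as4} is not needed in the next two statements.

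\begin{theorem}\label{t3}
Let $q$ be unbiased and assume \ref{as1} and \ref{as3}. If $\alpha\le1/(2\cL)$, then
\[
\E\norm{\theta^t-\theta^*}^2\le(1-\alpha\mu)^t\norm{\theta^0-\theta^*}^2+\frac{2\alpha}{\mu}\sigma_q.
\]
\end{theorem}

\begin{theorem}\label{t4}
Let $q$ be unbiased and assume \ref{as2} and \ref{as3}. If $\alpha\le\mu/(2L\cL)$, then
\[
\E\,\Delta(\theta^t)\le(1-\alpha\mu)^t\Delta(\theta^0)+\frac{L\alpha}{\mu}\sigma_q.
\]
\end{theorem}

The identity that makes $\sigma_p$ vanish also yields the noise formulas of \citet{mse}.

\begin{proposition}\label{p:noise}
Assume \ref{as4}, one of \ref{as1} and \ref{as2}, and \ref{as3} for the label concerned. Let $J_k$ be the gradient of $\phi_{\theta,k}(x)$ at $\theta^\circ$. Then
\[
\sigma_y=\E\sum_k\frac{\norm{J_k}^2}{p_k},
\qquad
\sigma_{p+\epsilon}=\nu\,\E\sum_k\frac{\norm{J_k}^2}{p_k^2},
\qquad
\sigma_{\mathrm{Dir}(\kappa p)}=\frac1{1+\kappa}\,\E\sum_k\frac{\norm{J_k}^2}{p_k}.
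\]
\end{proposition}

\section{Guidelines for Applying the Bounds}\label{sec:guide}

\paragraph{Transferring Smoothness}
One may know \ref{as3} only for one-hot labels. This is enough whenever the teacher outputs probability vectors, by the convexity argument familiar from the Rao--Blackwell theorem.

\begin{proposition}\label{p:transfer}
Suppose that \ref{as3} holds for $y$ with constant $\cL$. Then it holds with the same constant for every unbiased label with values in the probability simplex. For additive noise, it holds with constant $(1+\nu/p_{\min})\cL$.
\end{proposition}

Theorems~\ref{t1}--\ref{t2} therefore hold unchanged under either reading of \ref{as3}. So do Theorems~\ref{t3}--\ref{t4} for simplex-valued teachers, including Dirichlet teachers.

\paragraph{Teachers outside the Simplex}
For additive noise, the constant has to account for the noisy label. With the one-hot constant, Theorems~\ref{t3}--\ref{t4} would be false.

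\begin{proposition}\label{p:counter}
There is a two-class model satisfying \ref{as1}--\ref{as4} for one-hot labels, with $\mu=L=1$ and $\cL=2$, and an additive-noise label $q$ with $\sigma_q=4$, such that SGD with $\alpha=1/4$ satisfies
\[
2\,\E\,\Delta(\theta^t)=\E\norm{\theta^t-\theta^*}^2\ge(17/16)^t\norm{\theta^0-\theta^*}^2.
\]
\end{proposition}

\section{Conclusion}

The four convergence theorems for distillation from BCPs are instances of one estimate for a potential satisfying~\eqref{eq:drift}. Only two properties of the distillation problem enter: the loss is linear in the label, and the student's outputs sum to one. The first makes every unbiased teacher share the same risk. The second eliminates the gradient noise of a perfect teacher.

\begin{thebibliography}{99}

\bibitem[Dieuleveut et~al.(2023)]{dieuleveut}
A.~Dieuleveut, G.~Fort, E.~Moulines and H.-T.~Wai.
Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147, 2023.

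\bibitem[Garrigos and Gower(2023)]{handbook}
G.~Garrigos and R.~M.~Gower.
Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.

\bibitem[Gower et~al.(2019)]{gower19}
R.~M.~Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin and P.~Richt\'arik.
SGD: General analysis and improved rates. \emph{ICML}, 2019. arXiv:1901.09401.

\bibitem[Gower et~al.(2021)]{gower21}
R.~M.~Gower, O.~Sebbouh and N.~Loizou.
SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. \emph{AISTATS}, 2021. arXiv:2006.10311.

\bibitem[Hinton et~al.(2015)]{hinton}
G.~Hinton, O.~Vinyals and J.~Dean.
Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

\bibitem[Kale et~al.(2022)]{kale}
S.~Kale, J.~D.~Lee, C.~De~Sa, A.~Sekhari and K.~Sridharan.
From gradient flow on population loss to learning with stochastic gradient descent. arXiv:2210.06705, 2022.

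\bibitem[Karimi et~al.(2016)]{karimi}
H.~Karimi, J.~Nutini and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. arXiv:1608.04636, 2016.

\bibitem[Khaled and Richt\'arik(2020)]{khaled}
A.~Khaled and P.~Richt\'arik.
Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.

\bibitem[Menon et~al.(2021)]{menon}
A.~K.~Menon, A.~S.~Rawat, S.~Reddi, S.~Kim and S.~Kumar.
A statistical perspective on distillation. \emph{ICML}, 2021.

\bibitem[Morad et~al.(2026)]{mse}
I.~Morad, N.~Shlezinger and Y.~C.~Eldar.
SGD-based knowledge distillation with Bayesian teachers: Theory and guidelines. arXiv:2601.01484, 2026.

\bibitem[Needell et~al.(2014)]{needell}
D.~Needell, N.~Srebro and R.~Ward.
Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{NeurIPS}, 2014. arXiv:1310.5715.

\bibitem[Polyak(1976)]{polyak}
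B.~T.~Polyak.
Convergence and rate of convergence in iterative stochastic processes. I. The general case. \emph{Automation and Remote Control}, 37(12):1858--1868, 1976.

\bibitem[Safaryan et~al.(2023)]{safaryan}
M.~Safaryan, A.~Peste and D.~Alistarh.
Knowledge distillation performs partial variance reduction. \emph{NeurIPS}, 2023.

\bibitem[Ward et~al.(2024)]{ward}
D.~Ward, M.~Beaumont and M.~Fasiolo.
SoftCVI: Contrastive variational inference with self-generated soft labels. arXiv:2407.15687, 2024.

\bibitem[Xie et~al.(2026)]{xie}
A.~Xie, L.~Schmidt and J.~Duchi.
Two mathematical models of knowledge distillation. \emph{AISTATS}, 2026. arXiv:2611.17230.

\end{thebibliography}

\appendix

\section{Basic Facts and Inequalities}

Besides convexity of the squared norm, the main proof uses one fact from calculus. If $\nabla V$ is $M$-Lipschitz, then
\begin{equation}\label{eq:taylor}
V(\theta+h)\le V(\theta)+\ip{\nabla V(\theta)}{h}+\tfrac M2\norm h^2.
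\end{equation}
To see this, integrate $\ip{\nabla V(\theta+\tau h)-\nabla V(\theta)}{h}\le M\tau\norm h^2$ over $\tau\in[0,1]$.

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Theorems 1--4}\label{app:main}

\begin{proof}
\emph{The potential.} Set
\[
(V,M)=\bigl(\tfrac12\norm{\theta-\theta^*}^2,\ 1\bigr)\ \text{ under \ref{as1}},
\qquad
(V,M)=\bigl(\Delta/\mu,\ L/\mu\bigr)\ \text{ under \ref{as2}}.
\]
In both cases $V\ge0$, the gradient $\nabla V$ is $M$-Lipschitz, and the assumption reads $\ip{\nabla V}{\nabla f}\ge\mu V+\Delta$, which is~\eqref{eq:drift}. Put $c=1$ for Theorems~\ref{t1}--\ref{t2} and $c=2$ for Theorems~\ref{t3}--\ref{t4}. All four step-size conditions then read $c\alpha M\cL\le1$.

\medskip\noindent
\emph{The noise.} By \ref{as3}, every minimizer $\theta$ has $g_q(\theta)=g_q(\theta^*)$ almost surely. Hence $\sigma_q=\E\norm{g_q(\theta^*)}^2$, which we may assume finite. Under \ref{as4}, the factors $p_k$ cancel the denominators in~\eqref{eq:g}, so
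\begin{equation}\label{eq:score}
g_p(\theta^\circ)=-\nabla\sum_k\phi_{\theta,k}(x)\Big|_{\theta=\theta^\circ}=-\nabla1=0.
\end{equation}
Taking expectations gives $\nabla f(\theta^\circ)=0$, and~\eqref{eq:drift} gives $\Delta(\theta^\circ)=0$. Thus $\theta^\circ$ is a minimizer and $\sigma_p=0$.

\medskip\noindent
\emph{The recursion.} Fix $\theta$, and write $a=g_q(\theta)$ and $b=g_q(\theta^*)$. The inequality $\norm a^2\le c\norm{a-b}^2+2\norm b^2$ always holds for $c=2$. It holds for $c=1$ because in that case $b=0$ almost surely. By~\eqref{eq:taylor} and~\eqref{eq:unbiased}, then~\eqref{eq:drift} and \ref{as3}, and finally $c\alpha M\cL\le1$,
\begin{align}
\E\,V(\theta-\alpha a)
&\le V-\alpha\ip{\nabla V}{\nabla f}+\tfrac12M\alpha^2\,\E\norm a^2\notag\\
&\le V-\alpha(\mu V+\Delta)+M\alpha^2(c\cL\Delta+\sigma_q)\notag\\
&\le(1-\alpha\mu)V+M\alpha^2\sigma_q,\label{eq:step}
\end{align}
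where the functions on the right are evaluated at $\theta$.

To iterate, we need $1-\alpha\mu\ge0$. Since $\norm{\nabla f(\theta)}^2=\norm{\E(a-b)}^2\le2\cL\Delta$, the same three lines with $\nabla f(\theta)$ in place of $a$ give $0\le(1-\alpha\mu)V(\theta)$. So $\alpha\mu\le1$, unless $V\equiv0$ and there is nothing to prove. Applying~\eqref{eq:step} conditionally on each iterate, and using $\sum_{j\ge0}(1-\alpha\mu)^j=1/(\alpha\mu)$, we obtain
\[
\E\,V(\theta^t)\le(1-\alpha\mu)^tV(\theta^0)+\frac{M\alpha}{\mu}\sigma_q.
\]
Multiplying by $2$ under \ref{as1} gives Theorems~\ref{t1} and~\ref{t3}. Multiplying by $\mu$ under \ref{as2} gives Theorems~\ref{t2} and~\ref{t4}.
\end{proof}

The proof applies verbatim to the average of $g_q$ over an i.i.d.\ mini-batch. By convexity of the squared norm, this average inherits \ref{as3} and has gradient noise at most $\sigma_q$.

\subsection{Proof of Proposition~\ref{p:noise}}

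\begin{proof}
As shown above, $\theta^\circ$ is a minimizer and all minimizers have the same stochastic gradient. Hence $\sigma_q=\E\norm{Sq}^2$, where $S$ has columns $-J_k/p_k$. For $q=y$, the $k$th column is selected with probability $p_k$, which gives the first formula. Since $Sp=0$ by~\eqref{eq:score}, we also have
\[
\sigma_q=\E\norm{S(q-p)}^2=\E\operatorname{Tr}\bigl(S\operatorname{Cov}(q\mid x)S^\top\bigr).
\]
The covariance is $\nu I$ for additive noise and $(\operatorname{diag}(p)-pp^\top)/(1+\kappa)$ for the Dirichlet law. Substituting these and using $Sp=0$ gives the other two formulas.
\end{proof}

\subsection{Proof of Proposition~\ref{p:transfer}}

\begin{proof}
Put $d_k=s_k(\theta)-s_k(\theta^*)$, which depends on the sample only through $x$. For $q$ in the simplex, convexity gives
\[
\E\Bigl\lVert\sum_kq_kd_k\Bigr\rVert^2
\le\E\sum_kq_k\norm{d_k}^2
=\E\sum_kp_k\norm{d_k}^2
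=\E\norm{g_y(\theta)-g_y(\theta^*)}^2
\le2\cL\Delta(\theta).
\]
For $q=p+\epsilon$, the left side equals $\E\norm{\sum_kp_kd_k}^2+\nu\,\E\sum_k\norm{d_k}^2$. This is at most $(1+\nu/p_{\min})\,\E\sum_kp_k\norm{d_k}^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:counter}}

\begin{proof}
Take a single input, two equally likely classes $\pm$, and $\theta\in\R$. Define the smooth functions
\[
w(\theta)=\Bigl(\int_0^1e^{-\tau\theta^2}\,d\tau\Bigr)^{-1/2},
\qquad
u(\theta)=\frac{\theta}{w(\theta)},
\qquad
\phi_{\theta,\pm}=\frac{1\pm u(\theta)}2.
\]
Then $u^2=1-e^{-\theta^2}<1$, and
\[
f(\theta)=-\tfrac12\log\frac{1-u^2}{4}=\log2+\frac{\theta^2}2.
\]
Thus \ref{as1}, \ref{as2} and \ref{as4} hold with $\mu=1$ and $\theta^*=\theta^\circ=0$, and $L=1$. Differentiating $u^2$ gives $u'=w(1-u^2)$, so $s_\pm=\mp u'/(1\pm u)=\theta\mp w$.

We have $w\ge1=w(0)$ and $w^2\ge\theta^2$. For $\theta\ne0$, also $w^2=\theta^2+\theta^2/(e^{\theta^2}-1)\le\theta^2+1$. Hence $(w-1)^2\le w^2-1\le\theta^2$, and
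\[
\E\,|g_y(\theta)-g_y(0)|^2=\theta^2+(w-1)^2\le2\theta^2=4\Delta(\theta).
\]
This is \ref{as3} for one-hot labels with $\cL=2$.

Now let $\epsilon_+,\epsilon_-$ be independent with mean zero and variance $2$. For $q=p+\epsilon$,
\[
g_q(\theta)=\theta+\epsilon_+(\theta-w)+\epsilon_-(\theta+w)
\]
has mean $\theta$ and variance $4(\theta^2+w^2)\ge8\theta^2$. In particular, $\sigma_q=4$. At the step size $\alpha=1/4=1/(2\cL)=\mu/(2L\cL)$,
\[
\E\,(\theta-\alpha g_q(\theta))^2\ge\tfrac9{16}\theta^2+\tfrac8{16}\theta^2=\tfrac{17}{16}\theta^2.
\]
Iterating proves the claim.
\end{proof}

\section{Limitations}

$\bullet$ The simplification is structural: it removes the interpolation argument and the separate PL analysis. For Theorem~\ref{t3} taken alone, the calculation is that of \citet{gower19}.

\noindent
$\bullet$ As in the original proofs, samples are fresh and the teacher is conditionally unbiased. Repeated passes over a fixed dataset, and teachers with systematic errors, are not covered.

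\end{document}
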